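\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amssymb,mathtools,amsthm,bm,booktabs}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\reg}{Regret}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\sig}{\bm{\sigma}}
\newcommand{\x}{\bm{x}}
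\newcommand{\z}{\bm{z}}
\newcommand{\e}{\bm{e}}
\newcommand{\p}{\bm{p}}
\newcommand{\w}{\bm{w}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bs}{\bm{s}}
\newcommand{\br}{\bm{r}}
\newcommand{\bff}{\bm{f}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\Nh}{\widehat{N}}
\newcommand{\Wv}{\overrightarrow{W}}

\title{\textbf{Tight Space Bounds for Hessian Sketching in\\ Multinomial Logistic Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the memory needed to sketch the accumulated Hessian $M$ of a multinomial logistic bandit (MLogB) with $K+1$ outcomes and $d$-dimensional actions.
The recent algorithm EOFD-MLogB uses frequent directions (FD) with sketch size $m$ and stores $\O(Kd(m+K))$ words.
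FD is optimal for arbitrary matrices, but $M$ is a sum of Kronecker products, for which the known lower bound gives only $\Omega(dm)$ bits.
We allow the error $\gamma M+(1+\tau_k/m)I$, where $\tau_k$ is the sum of all but the $k$ largest eigenvalues of $M$.
For $k\le m\le d$, we prove that the optimal space is
\[
\widetilde\Theta\Big(d\cdot\min\big\{m/\gamma,\ k\min\{K,k\}+m\min\{\sqrt K,m\}\big\}\Big)
\]
bits. The lower bound holds at a fixed and known parameter, and the upper bound holds in one pass over adaptively chosen actions.
Thus, for $m\ge K$, the spectral-tail guarantee of EOFD-MLogB requires the factor $K$, an error relative to the trace requires $\sqrt K$, and a multiplicative slack $\gamma$ caps either factor at $1/\gamma$.
A second lower bound shows that FD is optimal up to a constant factor, even for parameters of unit norm, once $m$ is polynomially larger than $K$.
As an application, we show that a bandit algorithm can tolerate constant slack and run in $\Ot(d(m+K))$ space.
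\end{abstract}

\section{Introduction}

In a multinomial logistic bandit (MLogB) \citep{amani2021}, a learner repeatedly picks an action $\x_t\in\A_t\subseteq\R^d$ and sees an outcome $y_t\in\{0,\dots,K\}$.
Outcome $i$ pays $r_i$, with $r_0=0$, and has probability $\sigma_i(W_*\x_t)$, where $W_*\in\R^{K\times d}$ is unknown and
\begin{equation}
\sigma_i(\z)=\frac{\exp(z_i)}{\sum_{j=0}^K\exp(z_j)},\qquad z_0=0 .
\end{equation}
With $\sig=(\sigma_1,\dots,\sigma_K)$, performance is measured by
\begin{equation}
\reg(T)=\sum_{t=1}^T\Big(\max_{\x\in\A_t}\br^\top\sig(W_*\x)-\br^\top\sig(W_*\x_t)\Big).
\end{equation}

Second-order algorithms base both estimation and exploration on the $Kd\times Kd$ matrix
\begin{equation}\label{eq:hessian}
M_t=\sum_{s=1}^t\nabla\sig(\z_s)\otimes\x_s\x_s^\top,
\end{equation}
where $\z_s$ is the logit vector estimated in round $s$.
Storing it takes $K^2d^2$ words.
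\citet{he2026} introduced EOFD-MLogB, which keeps a frequent directions (FD) sketch \citep{ghashami2016} of size $m$ in $\O(Kd(m+K))$ words.
Its regret is controlled through the FD error bound, which involves the tail $\tau_k(M)=\sum_{i>k}\lambda_i(M)$ of the decreasingly ordered eigenvalues.

There is reason to suspect waste in this bound.
FD spends $Kd$ words on each direction, whereas $M_t$ is a sum of rank-one matrices that take only $d+2$ words each.
The optimality theorem for FD does not exclude a saving of a factor $K$, because its hard instances are not of the form \eqref{eq:hessian}.

We determine how much of this factor can be saved.
Call a symmetric matrix $\Mh$ a \emph{$(k,m,\gamma)$-sketch} of $M$ if
\begin{equation}\label{eq:sketch}
\pm(\Mh-M)\preceq\gamma M+\Big(1+\frac{\tau_k(M)}{m}\Big)I .
\end{equation}
FD with $k+m$ directions gives a $(k,m,0)$-sketch.
The additive $1$ permits finite precision, and in a bandit algorithm it is absorbed by the regularizer.
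For $k\le m\le d$, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the optimal space is $d\Psi$ bits up to logarithmic factors, where
\begin{equation}\label{eq:psi}
\Psi=\min\Big\{\frac m\gamma,\ k\min\{K,k\}+m\min\{\sqrt K,m\}\Big\}.
\end{equation}
Table~\ref{tab:main} lists three special cases.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Guarantee & Best of FD and row sampling & Optimal space\\
\midrule
Tail ($k=m$, $\gamma=0$) & $dmK$ & $dm\min\{K,m\}$\\
Trace ($k=0$, $\gamma=0$) & $dm\min\{K,m\}$ & $dm\min\{\sqrt K,m\}$\\
Tail with slack ($k=m$, $\gamma>0$) & $dm\min\{K,1/\gamma^2\}$ & $dm\min\{K,m,1/\gamma\}$\\
\bottomrule
\end{tabular}
\caption{Space for sketching \eqref{eq:hessian} when $m\le d$, up to logarithmic factors.}
\label{tab:main}
\end{table}

For EOFD-MLogB, these results have two consequences.
If the sketch must retain the FD guarantee, then for $m\ge K$ its size is essentially optimal. Theorem~\ref{thm:unit} sharpens this to a constant factor for larger $m$.
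If a constant multiplicative error is accepted, the factor $K$ disappears, and Proposition~\ref{prop:bandit} shows that the regret guarantee can be kept.

\paragraph{Notations.}
We write $\e_1,\dots,\e_K$ for the standard basis of $\R^K$ and set $\e_0=0$.
The rows of $W$ are stacked into $\Wv\in\R^{Kd}$.
Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|\x\|_Z^2=\x^\top Z\x$.
We read $1/0$ as $\infty$.
For failure probability $\delta$, let $L=C_0\ln(KdT/\delta)$ with $C_0$ a large absolute constant. A tilde on $\O$ or $\Theta$ hides powers of $L$.

\section{Related Work}

We first recall the bandit algorithms that motivate the problem, and then the closest results on sketching.

\subsection{MLogB and EOFD-MLogB}

OFUL-MLogB \citep{zhang2023} estimates $W_*$ by an online Newton step \citep{hazan2007} and attains $\Ot(Kd\sqrt T)$ regret with the full Hessian.
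\citet{boudart2025} improve the dependence on $K$ and on the curvature, and also store a $Kd\times Kd$ matrix.
FD was brought to linear bandits by \citet{kuzborskij2019}.
\citet{chen2020} reduced the effect of the sketching error by letting the regularizer grow with it, and \citet{wen2024} let the sketch size grow.

EOFD-MLogB \citep{he2026} applies FD to the rank-$K$ terms of \eqref{eq:hessian}.
Its stated regret is $\Ot(\Delta_T(Kd\ln\Delta_T+m)\sqrt T)$ with $\Delta_T=1+\rho_{1:T}/\lambda$.
Here $\lambda$ is the regularizer and $\rho_{1:T}\le\min_{k<m}\tau_k(M_T)/(m-k)$ is the total FD shrinkage.
That paper gives no lower bound on space.

\subsection{Matrix Sketching and Row Sampling}

For arbitrary covariance matrices in dimension $N$, the error $\tau_k/m$ requires $\Omega(N(k+m))$ bits \citep[Theorem 1.3]{ghashami2016}.
In particular, the trace and tail guarantees cost the same in that setting.
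Applied to a single pair of outcomes, this argument gives $\Omega(dm)$ bits for \eqref{eq:hessian}.

Row sampling preserves the short description of each term.
Sampling by squared norms gives the trace guarantee with $\Ot(m^2)$ rows \citep{rudelson2007}.
Sampling by ridge leverage scores gives \eqref{eq:sketch} with $\Ot(k/\gamma^2+m/\gamma)$ rows and can be done online \citep{cohen2016}.
\citet{goranci2026} extend the online method to adaptive streams, using a matrix Freedman inequality whose normalization evolves with the stream.
Our Lemma~\ref{lem:freedman} is a variant of that inequality.

Our algorithm borrows two more ideas.
It grows a subspace by residual-based sampling \citep{bhaskara2019}.
It also keeps a low-rank part exactly and samples the remainder, as in distributed covariance sketching \citep{huang2021} and trace estimation \citep{meyer2021}.
To our knowledge, the lower bounds below are new, as are the three improved upper bounds in Table~\ref{tab:main}.

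\section{Space Complexity of Hessian Sketching}\label{sec:main}

We use the following model.

\begin{assumption}\label{asmp:stream}
The input is a stream $(\z_t,\x_t)\in\R^K\times\R^d$, $t\le T$, with $K\ge2$ and $\|\x_t\|\le1$.
The parameters $k\ge0$ and $m\ge1$ are integers, and $0\le\gamma\le1/2$.
\end{assumption}

\begin{assumption}\label{asmp:memory}
The space of an algorithm is the number of bits it retains between rounds.
The parameters, the round index, random bits and computation within a round are free.
The sketch is decoded from the retained bits, which may represent it in any form.
\end{assumption}

\subsection{Technical Obstacles}

With $\p=\sig(\z)$ and $p_0=\sigma_0(\z)$, the matrix $\nabla\sig(\z)=\diag(\p)-\p\p^\top$ is a graph Laplacian with vertex $0$ removed. Hence
\begin{equation}\label{eq:edges}
\nabla\sig(\z)\otimes\x\x^\top=\sum_{0\le i<j\le K}\ba_{ij}\ba_{ij}^\top,
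\qquad \ba_{ij}=(\e_i-\e_j)\otimes\sqrt{p_ip_j}\,\x .
\end{equation}
We call $\ba_{ij}$ an \emph{edge} with endpoints $i$ and $j$.

\paragraph{Restricted instances.}
The lower bound for FD uses a packing of generic projection matrices.
In a Hessian, every off-diagonal $d\times d$ block is symmetric and negative semidefinite, so such a packing is unavailable.
In fact, Theorem~\ref{thm:upper} shows that the generic bound $\Omega(Kdm)$ is false for Hessians when $k=0$.

\paragraph{The cost of sampling.}
A multiplicative error $\gamma$ costs a factor $1/\gamma^2$ for row sampling \citep{cohen2016}, and even for arbitrary encodings of graph Laplacians \citep{carlson2019}.
To reach $1/\gamma$, the leading $\Ot(m)$-dimensional block has to be stored exactly.
Its subspace is not known in advance, and a dense basis for it would already take $Kdm$ words.

\subsection{Lower Bounds}

Both lower bounds use logits $\z_t=W\x_t$ for a single matrix $W$ that the algorithm knows.
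The actions are fixed in advance, so a bandit environment can force them by offering one action per round.

\begin{theorem}[General Lower Bound]\label{thm:lower}
There is an absolute constant $C$ with the following property.
Let $\max\{k,C\}\le m\le d$ and $T\ge9d^2$.
Then there is a matrix $W$ with rows of norm $\O(\ln(Kd))$ such that any algorithm that returns a $(k,m,\gamma)$-sketch of $M_T$ with probability at least $2/3$, on every stream with $\z_t=W\x_t$, uses
\begin{equation}
\Omega\big(d\Psi/\ln(k+2)\big)\quad\text{bits}.
\end{equation}
\end{theorem}

The proof, given in Appendix~\ref{app:proofs}, hides information between the head and the tail of the spectrum.
Consider an edge $(\e_i-\e_j)\otimes(\bff+\eps\bxi)$, where $\bff$ is known and $\bxi$ is a random unit vector, the \emph{payload}.
The payload adds order $\eps^2$ to the trace but order $\eps$ to the cross term.

A complete bipartite graph on $2n$ outcomes carries $n^2$ payloads while its head has dimension $\O(n)$.
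A head of dimension $k$ therefore supports about $kn$ payloads.
For the trace guarantee we use $g$ stars with $n$ leaves each and $\eps=1$.
The cross term has norm about $\sqrt n$ and the permitted error is about $gn/m$, so about $m\sqrt n$ payloads survive.

Without multiplicative slack, small logits already suffice.

\begin{theorem}[Unit-Norm Parameters]\label{thm:unit}
For every integer $q\ge1$ there is a constant $C_q$ with the following property.
Let $C_qK^{1+1/q}\le k\le Kd/2$ and $T\ge(Kd)^{C_q}$.
Then there is a matrix $W$ with $\|W\|_F\le1$ such that any algorithm that returns a $(k,m,0)$-sketch of $M_T$ with probability at least $2/3$, on every stream with $\z_t=W\x_t$, uses
\begin{equation}
\Omega(kKd\ln T)\quad\text{bits}.
\end{equation}
\end{theorem}

\begin{remark}[Optimality of FD]
FD with $2m$ directions yields an $(m,m,0)$-sketch in $\O(Kdm)$ words.
For $k=m$ in the range of Theorem~\ref{thm:unit} and words of $\Theta(\ln T)$ bits, no method with this guarantee saves more than a constant factor.
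This range includes sketch sizes proportional to $Kd$, as used in the experiments of \citet{he2026}.
\end{remark}

\subsection{Split-and-Sample}

We expand each round into edges by \eqref{eq:edges}.
In this subsection, $t$ indexes edges and $M_t=\sum_{s\le t}\ba_s\ba_s^\top$.
Algorithm~\ref{algo:split} keeps a dictionary $\D$ of edges and splits each edge as $\ba_t=\bh_t+\bb_t$, with $\bh_t$ in the span of $\D$.
It then writes $\ba_t\ba_t^\top=C_t+R_t$, accumulates $C_t$ exactly, and samples $R_t$.
Given an accuracy $\rho\ge1/16$, it runs in one of two modes.

\paragraph{Mode $\textsc{Core}(\gamma)$.}
For $\gamma>0$, only the block inside the span is accumulated. We set $\mu=\rho/(48L)$, $C_t=\bh_t\bh_t^\top$, and
\begin{equation}
\pi_t=\min\Big\{1,\ \|\bh_t+\tfrac12\bb_t\|_{G_t^{-1}}^2+\frac8\gamma\|\bb_t\|_{G_t^{-1}}^2\Big\},
\qquad G_t=\frac{1}{8L}\Big(\rho I+\gamma\sum_{s\le t}C_s\Big).
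\end{equation}

\paragraph{Mode $\textsc{Strip}(K')$.}
This mode is for streams whose edges touch at most $K'$ nonzero outcomes. It also accumulates the cross terms. We set $\mu=\sqrt{K'}\rho$, $R_t=\bb_t\bb_t^\top$, and
\begin{equation}
\pi_t=\min\big\{1,\ 24L^2\sqrt{K'}\,\|\bb_t\|^2/\rho\big\}.
\end{equation}

\begin{algorithm}[tb]
\caption{Split-and-Sample}\label{algo:split}
\KwIn{accuracy $\rho$ and a mode, which fix $\mu$, $C_t$, $R_t$ and $\pi_t$}
$\D=\emptyset$\\
\For{each edge $\ba_t$}{
Add $\ba_t$ to $\D$ with probability $\pi_t'=\min\{1,\mathrm{dist}(\ba_t,\mathrm{span}\,\D)^2/\mu\}$\label{line:add}\\
Let $\bh_t$ be the orthogonal projection of $\ba_t$ onto $\mathrm{span}\,\D$, and $\bb_t=\ba_t-\bh_t$\label{line:split}\\
Add $C_t$ to the running sum\\
With probability $\pi_t$, store $(\ba_t,|\D|,\pi_t)$, from which $R_t$ can be recomputed\\
On request, return $\Mh_t=\sum_{s\le t}C_s+\sum_{\text{stored }s\le t}R_s/\pi_s$
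}
\end{algorithm}

The next two lemmas are proved in Appendix~\ref{app:algo}.
They hold with high probability for adaptive streams, simultaneously for all $t$ and all $k\ge0$.

\begin{lemma}\label{lem:core}
In mode $\textsc{Core}(\gamma)$ we have $\pm(\Mh_t-M_t)\preceq\gamma M_t+\rho I$.
The algorithm stores $\Ot(du/\gamma+u^2)$ numbers, where $u=1+k+\tau_k(M_t)/\rho$.
\end{lemma}

\begin{lemma}\label{lem:strip}
In mode $\textsc{Strip}(K')$ we have $\|\Mh_t-M_t\|\le\rho$.
The algorithm stores $\Ot\big(d(k+1)K'+d\sqrt{K'}\,\tau_k(M_t)/\rho\big)$ numbers.
\end{lemma}

Combining the modes and searching over $\rho$ matches Theorem~\ref{thm:lower}.

\begin{theorem}[Matching Upper Bound]\label{thm:upper}
Let $k\le m\le d$.
There is a one-pass algorithm with $\Ot(d\Psi)$ bits that, with probability at least $1-\delta$, holds a $(k,m,\gamma)$-sketch of the Hessian \eqref{eq:hessian} after every round.
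Each pair $(\z_t,\x_t)$ may be arbitrary and may depend on all earlier random choices of the algorithm.
\end{theorem}

\subsection{Regret Analysis}

We finally check that a bandit algorithm can afford constant slack.
Algorithm~\ref{algo:bandit} combines known components: an online Newton step, online row sampling applied to edges, a growing regularizer, and a second-order bonus of the type used by \citet{zhang2023}.
Let $\W=\{W:\|W\|_F\le S\}$ and $\ell_t(W)=-\ln\sigma_{y_t}(W\x_t)$. Set
\[
\eta=2+4S,\qquad\rho_1=16L+\eta,\qquad m_*=\lceil200mL^2\rceil,\qquad\beta_t=8S^2\rho_t+8\eta^2m_*,
\]
and define the bonus
\begin{equation}
b_t(\x)=\sqrt{\beta_t}\,\big\|(\nabla\sig(W_t\x)\br)\otimes\x\big\|_{Z_t^{-1}}+\frac{\beta_t}2\max_i\|\e_i\otimes\x\|_{Z_t^{-1}}^2 .
\end{equation}

\begin{algorithm}[tb]
\caption{MLogB with Sampled Edges}\label{algo:bandit}
$W_1=0$; the matrix $Z_t=\rho_tI+\sum_{s<t}Y_s$ is represented by its stored edges\\
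\For{$t=1,\dots,T$}{
Play $\x_t\in\argmax_{\x\in\A_t}\br^\top\sig(W_t\x)+b_t(\x)$ and observe $y_t$\\
Draw outcomes $i,j$ independently with logits $W_t\x_t$, and let $\ba_t=(\e_i-\e_j)\otimes\x_t/\sqrt2$\\
With probability $\pi_t=16L\|\ba_t\|_{Z_t^{-1}}^2$ store $Y_t=\ba_t\ba_t^\top/\pi_t$; otherwise $Y_t=0$\\
Set $\rho_{t+1}=2\rho_t$ if $m_*$ edges have been stored at the value $\rho_t$, and $\rho_{t+1}=\rho_t$ if not\\
Project $\Wv_t-\eta Z_{t+1}^{-1}\nabla\ell_t(W_t)$ onto $\W$ in the norm $\|\cdot\|_{Z_{t+1}}$ to obtain $W_{t+1}$
}
\end{algorithm}

\begin{proposition}[Regret with Constant Slack]\label{prop:bandit}
Suppose that $W_*\in\W$, $\br\in[0,1]^K$, all actions have norm at most $1$, and $\nabla\sig(W\x)\succeq I/\kappa$ for all $W\in\W$ and all actions $\x$.
Let $\bar\rho=\tau_m(M_T)/m$, where $M_T=\sum_{t\le T}\nabla^2\ell_t(W_t)$.
With probability at least $1-\delta$, Algorithm~\ref{algo:bandit} stores $\Ot(d(m+K))$ numbers and, up to factors polynomial in $S$,
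\begin{equation}
\reg(T)=\Ot\Big(\sqrt{m(m+\bar\rho)T}+\kappa m(m+\bar\rho)\Big).
\end{equation}
\end{proposition}

\begin{remark}[Comparison with EOFD-MLogB]
An FD update discards trace at most $m+K$ times its shrinkage. So for $m\ge K$, we have $\bar\rho\le2\rho_{1:T}$ on any fixed sequence of Hessians.
Moreover, $\Delta_T\ln\Delta_T\ge\rho_{1:T}/\lambda$, and \citet{he2026} take $\lambda$ of order $Kd$.
As a function of the Hessian sequence, the leading term above is therefore no larger than theirs, up to logarithms.
Their proof also has a lower-order term in $\kappa$.
The two algorithms generally produce different sequences.
\end{remark}

\section{Conclusion}

We determined the space needed to sketch a multinomial logistic Hessian for $k\le m\le d$, up to logarithmic factors.
For $m\ge K$, the factor $K$ in the space of EOFD-MLogB is forced by the FD tail guarantee.
It becomes $\sqrt K$ under the trace guarantee, and a slack $\gamma$ caps it at $1/\gamma$.

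The lower bounds concern algorithms that can report a sketch. They do not apply to every algorithm with small regret.
We also leave open the optimal dependence on $\gamma>0$ when $\|W\|_F$ is constant, and the full trade-off for $m>d$.

\appendix

\section{Properties of Algorithm~\ref{algo:split}}\label{app:algo}

The stream has at most $K^2T$ edges, of total squared norm at most $T$.
We use Lemmas~\ref{lem:freedman} and~\ref{lem:det} from Appendix~\ref{app:lemmas}.
Each use fails with probability at most $\mathrm{poly}(KdT)e^{-L}$, which is what ``with high probability'' means.
Every result needs $\O(\ln(2T))$ uses, so the total failure probability is at most $\delta$ when $C_0$ is large.

Let $D_t$ be the dictionary size after edge $t$, and let $B_t=\sum_{s\le t}\bb_s\bb_s^\top$.

\begin{lemma}\label{lem:split}
Run lines~\ref{line:add}--\ref{line:split} with $\mu\ge1/(768L)$. With high probability, for all $t$ and $k$,
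\[
D_t\le3(k+1)L+3\tau_k(M_t)/\mu,\qquad B_t\preceq6L\mu I,\qquad\tr B_t\le\mu(2D_t+4L).
\]
\end{lemma}

\begin{proof}
Let $\iota_t$ indicate that $\ba_t$ enters the dictionary.
Let $\bv_t$ be the component of $\ba_t$ orthogonal to the previous dictionary.
Steps with $\bv_t=0$ have $\iota_t=0$ and $\bb_t=0$, and we set $Y_t=0$ and $\bu_t=0$ for them below.

Put $Y_t=\iota_t\ba_t\ba_t^\top/\pi_t'$.
The range of $\sum_{s<t}Y_s$ is the span of the previous dictionary.
Hence an insertion multiplies $\det(I+\sum_sY_s/\mu)$ by at least $1+\|\bv_t\|^2/(\pi_t'\mu)\ge2$.
Lemma~\ref{lem:det} with $A_t=\ba_t\ba_t^\top$ now gives the first claim, since $2/\ln2<3$.

Put $\bu_t=\bv_t/\|\bv_t\|$.
If $\pi_t'=1$ then $\bb_t=0$. Otherwise $\bb_t\in\{0,\bv_t\}$ and $\|\bv_t\|^2=\mu\pi_t'$.
In both cases $\bb_t\bb_t^\top\preceq\mu\pi_t'\bu_t\bu_t^\top$.
The vectors $\bu_t$ with $\iota_t=1$ are orthonormal, so $\sum_s\iota_s\bu_s\bu_s^\top\preceq I$.
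Lemma~\ref{lem:freedman}(b), applied to $\iota_t\bu_t\bu_t^\top$ and to $\iota_t$, gives
\[
\sum_{s\le t}\pi_s'\bu_s\bu_s^\top\preceq(2+4L)I,\qquad\sum_{s\le t}\pi_s'\le2D_t+4L .
\]
The other two claims follow.
\end{proof}

In the next two proofs, $\iota_t$ indicates that the remainder is stored, and $X_t=(\iota_t/\pi_t-1)R_t$. Thus $\Mh_t-M_t=\sum_{s\le t}X_s$.
The dictionary coin is tossed first, so $R_t$, $\pi_t$ and $G_t$ are known before $\iota_t$ is drawn.
If $\pi_t=1$ then $X_t=0$, and if $\pi_t=0$ then $R_t=0$ and we set $X_t=0$.
Otherwise both $|\iota_t/\pi_t-1|$ and its second moment are at most $1/\pi_t$.
We write $V_t$ for the variance term of Lemma~\ref{lem:freedman}(a).
By Lemma~\ref{lem:freedman}(b), at most $2\sum_{s\le t}\pi_s+4L$ remainders are stored.

\begin{proof}[Proof of Lemma~\ref{lem:core}]
With $\bg_t=\bh_t+\bb_t/2=\ba_t-\bb_t/2$, we have $R_t=\bg_t\bb_t^\top+\bb_t\bg_t^\top$.
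For $0<\pi_t<1$,
\[
\pm R_t\preceq2\|\bg_t\|_{G_t^{-1}}\|\bb_t\|_{G_t^{-1}}G_t\preceq\pi_tG_t,
\]
so $\pm X_t\preceq G_t$. Moreover,
\begin{align*}
V_t\preceq\frac{R_tG_t^{-1}R_t}{\pi_t}
&\preceq\frac{2}{\pi_t}\Big(\|\bb_t\|_{G_t^{-1}}^2\bg_t\bg_t^\top+\|\bg_t\|_{G_t^{-1}}^2\bb_t\bb_t^\top\Big)\\
&\preceq\frac\gamma4\bg_t\bg_t^\top+2\bb_t\bb_t^\top
\preceq\frac\gamma2\ba_t\ba_t^\top+3\bb_t\bb_t^\top .
\end{align*}
The matrix $H_t=\sum_{s\le t}\bh_s\bh_s^\top$ satisfies $H_t\preceq2M_t+2B_t$, and Lemma~\ref{lem:split} gives $B_t\preceq\rho I/8$.
By Lemma~\ref{lem:freedman}(a),
\[
\pm(\Mh_t-M_t)\preceq\frac\gamma2M_t+3B_t+\frac{\rho I+\gamma H_t}8
\preceq\frac{3\gamma}4M_t+4B_t+\frac\rho8I\preceq\gamma M_t+\rho I .
\]

For the space, Lemma~\ref{lem:split} gives $D_t=\Ot(u)$.
Since $H_t$ has rank at most $D_t$, the matrix determinant lemma and the inequality $x/(1+x)\le\ln(1+x)$ give
\[
\sum_{s\le t}\|\bh_s\|_{G_s^{-1}}^2\le\frac{8L}\gamma\ln\det\Big(I+\frac\gamma\rho H_t\Big)\le\frac{8L^2D_t}\gamma .
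\]
Also $\sum_{s\le t}\|\bb_s\|_{G_s^{-1}}^2\le8L\tr B_t/\rho\le D_t+L$.
Hence $\Ot(u/\gamma)$ edges are stored, each with $\O(d)$ numbers.
We keep $H_t$ as a $D_t\times D_t$ matrix in the Gram--Schmidt basis of the dictionary.
This basis is determined by the dictionary, so it need not be stored, and an insertion only appends a vector to it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strip}]
Let $\nu=\rho/(24L^2\sqrt{K'})$, and apply Lemma~\ref{lem:freedman}(a) with $G_t=\rho I/(2L)$.
We have $\|X_t\|\le\nu\le\rho/(2L)$ and $V_t\preceq(2L\nu/\rho)\bb_t\bb_t^\top$. Therefore
\[
\|\Mh_t-M_t\|\le\frac{2L\nu}\rho\cdot6L\mu+\frac\rho2=\rho .
\]
The sampling probabilities sum to at most $\tr B_t/\nu=\Ot(K'(D_t+1))$.
Write $C_t=\bh_t\bg_t^\top+\bg_t\bh_t^\top$ with $\bg_t=\bb_t+\bh_t/2$.
It suffices to keep $\sum_s\bg_s\bh_s^\top$, with $\bh_s$ in the Gram--Schmidt basis.
All vectors are supported on $K'$ blocks of $d$ coordinates, so this takes $\O(K'dD_t)$ numbers.
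Lemma~\ref{lem:split} gives $D_t+1=\Ot(k+1+\tau_k(M_t)/(\sqrt{K'}\rho))$, which proves the claim.
\end{proof}

\section{Results of Section~\ref{sec:main}}

\subsection{Preliminary}

For $M\succeq0$, the tail $\tau_k(M)$ is the minimum of $\tr((I-\Pi)M)$ over orthogonal projections $\Pi$ of rank at most $k$.
It is therefore monotone in $M$ and $1$-Lipschitz in the trace norm.

Both lower bounds use the following actions.
Let $n_0\le n$ and $n_0+n\le K$.
\emph{Hub} $i\in[n_0]$ is outcome $i$, and \emph{leaf} $j\in[n]$ is outcome $n_0+j$. We write $\e_j'=\e_{n_0+j}$.
We use four blocks of coordinates of $\R^d$, of sizes $g$, $d_1$, $d_1$ and $d_0=\lfloor d/2\rfloor$, and set any remaining coordinates to zero.
Let $\bff_1,\dots,\bff_g$ be the standard basis of the first block, and fix unit vectors $\bs_1,\dots,\bs_n\in\R^{d_1}$.
For each of the $E=gn_0n$ triples $(c,i,j)\in[g]\times[n_0]\times[n]$, define
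\begin{equation}\label{eq:actions}
\x_{cij}=\tfrac12\big(\bff_c,\ \bs_i,\ \bs_j,\ \eps\bxi_{cij}\big),
\end{equation}
where the payloads $\xi=(\bxi_{cij})$ are random.

For a scale $\Lambda>0$, the row of $W$ for hub $i$ is $2\Lambda(0,\bs_i,0,0)$, and the row for leaf $j$ is $2\Lambda(0,0,\bs_j,0)$.
All other rows vanish.
Under $\x_{cij}$, hub $i'$ has logit $\Lambda\langle\bs_{i'},\bs_i\rangle$ and leaf $j'$ has logit $\Lambda\langle\bs_{j'},\bs_j\rangle$.
The stream contains each action $R$ times and is padded with zero actions to length $T$.

\subsection{Proofs of the Theorems}\label{app:proofs}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Let the payloads be independent and uniform on $\{\pm d_0^{-1/2}\}^{d_0}$, and define
\begin{equation}\label{eq:ideal}
N(\xi)=\sum_{c,i,j}\ba_{cij}\ba_{cij}^\top,\qquad\ba_{cij}=(\e_i-\e_j')\otimes2\x_{cij}.
\end{equation}
Take $d_1=\lceil16\ln(2n)\rceil$, and choose the $\bs_i$ with pairwise inner products at most $1/2$.
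Such vectors exist, because two normalized random sign vectors violate this bound with probability at most $e^{-d_1/8}<n^{-2}$.

\emph{Step 1: parameters.}
Let $\alpha\le2^{-11}$ be a small absolute constant, and take $C$ large in terms of $\alpha$.
Put $\varrho=16E\eps^2/m$.
We give two choices of $(n_0,n,g,\eps,\theta)$ for which
\begin{equation}\label{eq:conditions}
\gamma\le\theta\le\frac12,\qquad
\frac{\tau_k(N(\xi))}m\le\frac\varrho2,\qquad
\varrho\le\min\Big\{\frac{\theta n}8,\ \frac{\eps^2}{128\theta}\Big\}.
\end{equation}

\emph{Stars.} Let $s=\min\{\sqrt K,m,1/\gamma\}$ and
\[
n_0=1,\quad n=\max\{1,\lfloor\alpha s\rfloor\}^2,\quad g=\lfloor\alpha m/\sqrt n\rfloor,\quad\eps=1,\quad\theta=\frac1{2\sqrt n}.
\]
Since $\sqrt n\le1/(2\gamma)$, we have $\theta\ge\gamma$.
Next, $\tau_k(N(\xi))\le\tr N(\xi)=8E$.
Also $\varrho\le16\alpha\sqrt n$, while the minimum in \eqref{eq:conditions} equals $\sqrt n/64$. So \eqref{eq:conditions} holds.
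Finally $\sqrt n\le\alpha m$, so $g\ge1$ and
\[
E=\Omega(ms)=\Omega\big(\min\{m\sqrt K,\ m^2,\ m/\gamma\}\big).
\]

\emph{Bicliques}, for $k\ge C$. Let $s=\min\{K,k/\ln k,m/(k\gamma)\}$ and
\[
n_0=n=\max\{1,\lfloor\alpha s\rfloor\},\quad g=\lfloor\alpha k/n\rfloor,\quad\eps=\frac1{\sqrt n},\quad\theta=\min\Big\{\frac12,\frac m{kn}\Big\}.
\]
Since $n\le m/(k\gamma)$, we have $\theta\ge\gamma$.
We also have $n\le\alpha k/\ln k$ and $d_1\le17\ln k$.
Project onto the hubs and leaves, tensored with the first three blocks.
This projection has rank $2n(g+2d_1)\le70\alpha k\le k$, so $\tau_k(N(\xi))\le2E\eps^2$.
From $E\le\alpha kn$, $k\le m$ and $\theta n\ge1/2$, we get
\[
\varrho\le16\alpha\le\theta n/8,\qquad\varrho\theta/\eps^2=16E\theta/m\le16\alpha\le1/128 .
\]
So \eqref{eq:conditions} holds, and
\[
E=\Omega(ks)=\Omega\big(\min\{kK,\ k^2/\ln k,\ m/\gamma\}\big).
\]

We use the choice with larger $E$, and obtain $E=\Omega(\Psi/\ln(k+2))$. For $k<C$, the stars alone give this bound.
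Both choices satisfy $n_0+n\le K$, $gn_0\le\alpha d$, $E\le d^2$ and $1/d\le\eps^2\le1$.
In particular, the four blocks fit into $\R^d$ for $d\ge C$, and all actions have norm at most $1$.

\emph{Step 2: realization as a Hessian.}
Set $\Lambda=2\ln(24Kd^2)$ and $R=\lceil128/\varrho\rceil$.
Since $\varrho\ge16E/d^2$, the stream has $RE\le9d^2\le T$ nonzero actions.

Under $\x_{cij}$, hub $i$ and leaf $j$ have logit $\Lambda$, and all other outcomes have logit at most $\Lambda/2$.
So $\sig(W\x_{cij})$ is within $\ell_1$-distance $Ke^{-\Lambda/2}$ of $(\e_i+\e_j')/2$.
At this point, the map $\p\mapsto\diag(\p)-\p\p^\top$ takes the value $\frac14(\e_i-\e_j')(\e_i-\e_j')^\top$.
On the unit $\ell_1$ ball, this map is $3$-Lipschitz into the trace norm. Hence
\[
\Big\|\frac{16}RM_T-N(\xi)\Big\|_*\le48EKe^{-\Lambda/2}=\frac{2E}{d^2}\le\frac\varrho8 .
\]
If $\Mh$ satisfies \eqref{eq:sketch}, then by \eqref{eq:conditions} the matrix $\Nh=16\Mh/R$ satisfies
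\begin{equation}\label{eq:compatible}
\pm(\Nh-N(\xi))\preceq\gamma N(\xi)+\Big((1+\gamma)\frac\varrho8+\frac{16}R+\frac\varrho2+\frac\varrho8\Big)I\preceq\theta N(\xi)+\varrho I .
\end{equation}

\emph{Step 3: counting.}
Call $\xi$ \emph{regular} if, for every leaf $j$, the $d_0\times gn_0$ matrix with columns $\bxi_{cij}$ has smallest singular value at least $1/2$.
An $a\times b$ matrix of independent signs has smallest singular value at least $\sqrt a-C'(\sqrt b+t)$ with probability at least $1-2e^{-t^2}$, for an absolute constant $C'$ \citep[Theorem 4.6.1]{vershynin2018}.
Since $gn_0\le\alpha d$ and $n\le d^2$, the payloads are regular with probability at least $1-2d^2e^{-\Omega(d)}\ge5/6$.

Fix the random bits of the algorithm so that it succeeds with probability at least $2/3$ over $\xi$.
With $B$ bits of memory, it has at most $2^B$ possible outputs.
By \eqref{eq:compatible} and Lemma~\ref{lem:count},
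\[
\frac23\le\frac16+2^Be^{-Ed_0/128}.
\]
Thus $B\ge Ed_0/128-1=\Omega(d\Psi/\ln(k+2))$. \qed

\paragraph{Proof of Theorem~\ref{thm:unit}.}
Let $n_0=n=\lfloor K/2\rfloor$, $b=\lceil n^{1/q}\rceil$ and $d_1=qb$.
Assign distinct words in $[b]^q$ to the indices $i\in[n]$.
Let $\bs_i$ be the concatenation of the one-hot encodings of the $q$ letters, divided by $\sqrt q$.
Set
\[
\Lambda=\frac1{2\sqrt K},\qquad g=\lfloor k/K\rfloor-2d_1,\qquad\eps=\frac1{\sqrt{Td}},\qquad R=\lfloor T/E\rfloor .
\]
Then $\|W\|_F\le1$, and the first three blocks have total size at most $d/2$.
For large $C_q$ we have $g\ge k/(4K)$, so $kK/36\le E\le K^2d$.
With $Q=\lfloor T^{1/4}\rfloor$, let all payload coordinates be independent and uniform on $\{1/Q,2/Q,\dots,1\}$.

The projection onto $\R^K$ tensored with the first three blocks has rank at most $k$.
Hence $\tau_k(M_T)\le T\eps^2d=1$, and every $(k,m,0)$-sketch satisfies $\|\Mh-M_T\|\le2$.
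We show that such a sketch determines $\xi$.

Let $F_{ii'}=\exp(\Lambda\langle\bs_i,\bs_{i'}\rangle)$ and $\omega=\Lambda/q$.
The matrix $F$ is a principal submatrix of $(\mathbf1\mathbf1^\top+(e^\omega-1)I_b)^{\otimes q}$, so $F\succeq\omega^qI$.
Under $\x_{cij}$, hub $i'$ has probability $F_{i'i}/\zeta_{ij}$ and leaf $j'$ has probability $F_{j'j}/\zeta_{ij}$.
The normalizer $\zeta_{ij}\le3K$ does not depend on $\xi$.

Fix $c$ and a coordinate $l$ of the payload block, with standard basis vector $\bu_l$.
The submatrix of $M_T$ with rows $\e_{i'}\otimes\bff_c$ and columns $\e_{j'}'\otimes\bu_l$ equals
\[
-\frac{R\eps}4\,FYF,\qquad Y_{ij}=\frac{[\bxi_{cij}]_l}{\zeta_{ij}^2}.
\]
Invert this relation using $\Mh$ in place of $M_T$.
Since $R\ge T/(2E)$, each $[\bxi_{cij}]_l$ is recovered with error at most
\[
\frac{72K^2}{R\eps\,\omega^{2q}}\le\frac{144K^4d^{3/2}(4q^2K)^q}{\sqrt T}<\frac1{2Q},
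\]
provided $T\ge(Kd)^{C_q}$ with $C_q$ large.
Rounding recovers $\xi$ exactly.
After fixing the random bits as before, we obtain $2^B\ge\frac23Q^{Ed_0}$, and so $B=\Omega(kKd\ln T)$. \qed

\paragraph{Proof of Theorem~\ref{thm:upper}.}
We first construct a procedure for a given $\rho\ge1/4$.
It stops if it exceeds a preset budget of $\Ot(d\Psi)$ numbers, and with high probability it has two properties:
\begin{enumerate}
\item[(i)] Until it stops, $\pm(\Mh_t-M_t)\preceq\gamma M_t+\rho I$.
\item[(ii)] It does not stop while $\tau_k(M_t)\le4m\rho$.
\end{enumerate}

\emph{Step 1: a given accuracy.}
If $\Psi=m/\gamma$, run $\textsc{Core}(\gamma)$.
Under the condition in (ii), Lemma~\ref{lem:core} gives space $\Ot(dm/\gamma+m^2)=\Ot(d\Psi)$, because $m\le d$.

Otherwise, run lines~\ref{line:add}--\ref{line:split} with $\mu=m\rho/(k+1)$ on an outer dictionary.
Also stop if its size exceeds $D_*=15(k+1)L$.
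By Lemma~\ref{lem:split}, this does not happen under the condition in (ii).
Call an edge \emph{heavy} if, once it has been processed, each of its nonzero endpoints is an endpoint of an edge in the outer dictionary.
Call it \emph{light} otherwise.

A light edge has at least half of its squared norm in a block orthogonal to the dictionary, so $\|\ba_t\|^2\le2\|\bb_t\|^2$.
Until the procedure stops, Lemma~\ref{lem:split} bounds the trace of the light part by
\[
2\mu(2D_*+4L)\le m'\rho,\qquad m'=68mL .
\]
We sketch the two parts separately, each with spectral error at most $\rho/2$, and add the results.

The heavy edges touch at most $K'=\min\{K,\lceil2D_*\rceil\}$ nonzero outcomes, and their tail is at most $\tau_k(M_t)$.
We pass them to $\textsc{Strip}(K')$ with accuracy $\rho/2$.
Under the condition in (ii), this takes $\Ot(d(k+1)K'+dm\sqrt{K'})=\Ot(d\Psi)$ numbers.

If $\sqrt K\le m$, we pass the light edges to $\textsc{Strip}(K)$ with accuracy $\rho/2$.
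Lemma~\ref{lem:strip} with $k=0$ gives space $\Ot(dK+dm\sqrt K)=\Ot(dm\sqrt K)$.
If $\sqrt K>m$, we pass them to $\textsc{Core}(1/(4m'))$ with accuracy $\rho/4$.
The error is then at most $\rho/4+\rho/4$, and Lemma~\ref{lem:core} with $k=0$ gives space $\Ot(dm^2)$.
This proves (i) and (ii).

\emph{Step 2: unknown accuracy.}
Run one copy for each power of two $\rho\in[1/4,T]$, and answer with the smallest copy that has not stopped.
At time $t$, let $\rho^*$ be the largest of these values not exceeding $(1+\tau_k(M_t)/m)/2$.
Then $\tau_k(M_s)\le\tau_k(M_t)\le4m\rho^*$ for all $s\le t$, so this copy is still running.
The answer therefore satisfies \eqref{eq:sketch} with the additive term halved.

\emph{Step 3: finite precision.}
Round each vector $\sqrt{p_ip_j}\,\x$ in \eqref{eq:edges} toward zero, to a grid of width $(KdT)^{-C''}$, before processing it.
For a large constant $C''$, this changes $M_t$ by at most $1/10$ in trace norm.
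Round the running sums to such a grid after every update.
Their entries are $\O(T)$ and refer to orthonormal bases, so each takes $\O(L)$ bits, and the accumulated spectral error is at most $1/100$.

The rounded $G_t$ is within a factor two of the exact one.
We can thus use sampling probabilities that are powers of two, are at least $\max\{\pi_t,1/(K^2T)\}$, and exceed this value by at most a constant factor.
The proofs of Lemmas~\ref{lem:core} and~\ref{lem:strip} remain valid for these larger probabilities.
All roundings together add less than $1/2$ to the additive error, which Step 2 leaves room for.
Every stored number now has $\O(L)$ bits. \qed

\paragraph{Proof of Proposition~\ref{prop:bandit}.}
Let $A_t=\nabla^2\ell_t(W_t)$ and $\chi_t=\tr(Z_t^{-1}A_t)$.
Conditional expectations are taken after $\x_t$ is chosen.
We have $\pi_t\le16L/\rho_1\le1$ and $Y_t\preceq Z_t/(16L)$, and \eqref{eq:edges} gives $\E Y_t=A_t$.

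\emph{Step 1: space.}
Each stored edge multiplies $\det(\rho_tI+\sum_sY_s)$ by $1+1/(16L)$.
If the value $\rho$ is doubled in round $t$, then Lemma~\ref{lem:det} gives
\[
6mL\le\frac{m_*}{32L}\le\ln\det\Big(I+\frac1\rho\sum_{s\le t}Y_s\Big)\le3mL+\frac{2\tau_m(M_T)}\rho .
\]
Hence $\rho\le\bar\rho\le T$.
We apply this to the values $\rho=2^i\rho_1$ up to the first one above $T$.
It follows that $\rho_t\le\max\{\rho_1,2\bar\rho\}$, and that at most $m_*L$ edges are stored.
Together with $W_t$, they take $\Ot(d(m+K))$ numbers.
An edge is stored with conditional probability $16L\chi_t$, so Lemma~\ref{lem:freedman}(b) gives $\sum_t\chi_t\le m_*$.

\emph{Step 2: confidence region.}
Let $\bu_t=\Wv_t-\Wv_*$, $\phi_t=\|\bu_t\|_{Z_t}^2$ and $\bar\phi_t=\max\{1,\phi_1,\dots,\phi_t\}$.
We use a standard curvature bound \citep[cf.][]{jezequel2021}.
Moving a fraction $s$ of the way from $W_t$ to $W_*$ multiplies each outcome probability by at least $e^{-4Ss}$.
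The second derivative of $\ell_t$ along this segment is a variance under these probabilities, so it is at least $e^{-4Ss}\bu_t^\top A_t\bu_t$.
Since $\int_0^1(1-s)e^{-4Ss}\,ds\ge1/\eta$,
\[
\ell_t(W_*)\ge\ell_t(W_t)-\langle\nabla\ell_t(W_t),\bu_t\rangle+\bu_t^\top A_t\bu_t/\eta .
\]
Put $f_t(y)=\frac\eta2\|(\sig(W_t\x_t)-\e_y)\otimes\x_t\|_{Z_t^{-1}}^2\in[0,1]$.
The projection is nonexpansive and $Z_{t+1}\succeq Z_t$, so
\begin{align}
\phi_{t+1}\le\ &\phi_t+4S^2(\rho_{t+1}-\rho_t)+\bu_t^\top(Y_t-2A_t)\bu_t\notag\\
&+2\eta\big(\ell_t(W_*)-\ell_t(W_t)+f_t(y_t)\big).\label{eq:step}
\end{align}
Lemma~\ref{lem:freedman}(b) with $G_t=\bar\phi_t/(16L)$ gives $\sum_{s\le t}\bu_s^\top(Y_s-2A_s)\bu_s\le\bar\phi_t/4$.
Using $e^f\le1+2f$ on $[0,1]$,
\[
\E\,e^{\ell_t(W_*)-\ell_t(W_t)+f_t(y_t)}=\sum_{y=0}^K\sigma_y(W_t\x_t)e^{f_t(y)}\le1+\eta\chi_t .
\]
By Ville's inequality, with high probability all partial sums of the last bracket in \eqref{eq:step} are at most $L+\eta m_*$.
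Summing \eqref{eq:step} gives
\[
\phi_{t+1}\le4S^2\rho_{t+1}+\bar\phi_t/4+2\eta(L+\eta m_*)\le\beta_{t+1}/2+\bar\phi_t/4 .
\]
By induction, $\phi_t\le\beta_t$ for all $t$.

\emph{Step 3: regret.}
The second derivative of $\br^\top\sig(\z)$ along $\bv$, with $v_0=0$, equals $\E[(r_y-\E r_y)(v_y-\E v_y)^2]$ for $y$ drawn with logits $\z$.
Its absolute value is at most $\|\bv\|_\infty^2$.
Taylor's theorem and Step 2 give $|\br^\top\sig(W_*\x)-\br^\top\sig(W_t\x)|\le b_t(\x)$ for every action.
The regret in round $t$ is therefore at most $2b_t(\x_t)$.

For $\Sigma=\nabla\sig(W_t\x_t)$, we have $\Sigma\br\br^\top\Sigma\preceq(\br^\top\Sigma\br)\Sigma\preceq\Sigma$ and $\e_i\e_i^\top\preceq\kappa\Sigma$.
So $b_t(\x_t)\le\sqrt{\beta_t\chi_t}+\kappa\beta_t\chi_t/2$, and
\[
\reg(T)\le2\sqrt{\beta_Tm_*T}+\kappa\beta_Tm_* .
\]
Step 1 gives $\beta_T=\Ot(m+\bar\rho)$, which completes the proof. \qed

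\subsection{Useful Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:count}
Let $N(\xi)$ be as in \eqref{eq:ideal}, with $0<\theta\le1/2$ and $\varrho\le\min\{\theta n/8,\eps^2/(128\theta)\}$.
For every fixed symmetric matrix $\Nh$,
\[
\Pr\big[\xi\text{ is regular and }\pm(\Nh-N(\xi))\preceq\theta N(\xi)+\varrho I\big]\le e^{-Ed_0/128}.
\]
\end{lemma}

\begin{proof}
We may assume that the event is nonempty, and we fix $\xi'$ in it.
By regularity, for each leaf $j$ the vectors $(\bxi_{cij}')_{c,i}$ have a dual family $(\bv_{cij})_{c,i}$ in the payload block with $\|\bv_{cij}\|\le2$.
That is, $\langle\bv_{cij},\bxi_{c'i'j}'\rangle=\mathbb I\{(c,i)=(c',i')\}$.
Define
\[
\w_{ci}=\e_i\otimes\bff_c+\frac{2\theta}\eps\sum_{j=1}^n\e_j'\otimes\bv_{cij},
\qquad\text{so that}\qquad\|\w_{ci}\|^2\le1+\frac{16n\theta^2}{\eps^2}.
\]
For the edges built from any payloads $\xi$,
\[
\langle\w_{ci},\ba_{c'i'j}\rangle=\mathbb I\{(c,i)=(c',i')\}-2\theta\langle\bv_{cij},\bxi_{c'i'j}\rangle .
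\]
Hence $\w_{ci}^\top N(\xi')\w_{ci}=n(1-2\theta)^2$. Keeping only the terms with $(c',i')=(c,i)$ also gives
\[
\w_{ci}^\top N(\xi)\w_{ci}\ge n-4\theta\sum_j\langle\bv_{cij},\bxi_{cij}\rangle .
\]

Now let $\xi$ belong to the event.
Then $(1-\theta)N(\xi)\preceq(1+\theta)N(\xi')+2\varrho I$.
Since $(1+\theta)(1-2\theta)\le1-\theta$ and $1-\theta\ge1/2$,
\[
\w_{ci}^\top N(\xi)\w_{ci}\le n(1-2\theta)+4\varrho+\frac{64\varrho n\theta^2}{\eps^2}\le n(1-\theta).
\]
Comparing the two bounds and summing over $(c,i)$ yields
\[
\sum_{c,i,j}\langle\bv_{cij},\bxi_{cij}\rangle\ge E/4 .
\]
The vectors $\bv_{cij}$ are fixed.
The left side is thus a weighted sum of independent signs whose squared weights total at most $4E/d_0$.
By Hoeffding's inequality, it reaches $E/4$ with probability at most $e^{-Ed_0/128}$.
\end{proof}

In the last two lemmas, sequences have length at most $K^2T$ and matrices have dimension $N\le Kd$.
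The symbol $\E_t$ denotes expectation given everything determined before the $t$-th random matrix is drawn.
A quantity determined by then is called predictable.

\begin{lemma}[cf.\ \citealp{goranci2026}]\label{lem:freedman}
Let $0\prec G_1\preceq G_2\preceq\cdots$ be predictable. Each of the following holds with high probability, for all $t$.
\begin{enumerate}
\item[(a)] Let $X_t$ be symmetric with $\E_tX_t=0$ and $\pm X_t\preceq G_t$, and let $V_t=\E_t[X_tG_t^{-1}X_t]$. Then
\[
\pm\sum_{s\le t}X_s\preceq\sum_{s\le t}V_s+LG_t .
\]
\item[(b)] Let $0\preceq Y_t\preceq G_t$ and $\bar Y_t=\E_tY_t$. Then
\[
\sum_{s\le t}Y_s\preceq2\sum_{s\le t}\bar Y_s+4LG_t,\qquad
\sum_{s\le t}\bar Y_s\preceq2\sum_{s\le t}Y_s+4LG_t .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $S_t=\sum_{s\le t}(X_s-V_s)$, $P_0=0$, and
\[
P_t=G_t^{-1/2}S_tG_t^{-1/2},\qquad P_t'=G_t^{-1/2}S_{t-1}G_t^{-1/2},\qquad U_t=G_t^{-1/2}X_tG_t^{-1/2}.
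\]
The Courant--Fischer formula for the quotient $\bv^\top S_{t-1}\bv/\bv^\top G_t\bv$ gives $\lambda_i(P_t')\le\max\{\lambda_i(P_{t-1}),0\}$.
Hence $\tr e^{P_t'}\le\tr e^{P_{t-1}}+N$.

We have $P_t=P_t'+U_t-\E_tU_t^2$.
Since $\|U_t\|\le1$, we get $\E_te^{U_t}\preceq I+\E_tU_t^2$, and so $\log\E_te^{U_t}\preceq\E_tU_t^2$.
For a fixed symmetric $H$ and a random symmetric $U$, one has $\E\tr e^{H+U}\le\tr\exp(H+\log\E e^U)$ \citep[Corollary 3.3]{tropp2012}.
Therefore $\E_t\tr e^{P_t}\le\tr e^{P_t'}$, and by induction $\E\tr e^{P_t}\le(t+1)N$.
Markov's inequality gives $\Pr[\lambda_1(P_t)>L]\le(t+1)Ne^{-L}$.
Take a union bound over $t$, and repeat the argument for $-X_t$.

For (b), apply (a) to $X_t=Y_t-\bar Y_t$ with $2G_t$ in place of $G_t$.
Then $V_t\preceq\frac12\E_t[Y_tG_t^{-1}Y_t]\preceq\frac12\bar Y_t$, and both inequalities follow by rearranging.
\end{proof}

\begin{lemma}\label{lem:det}
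Let $A_t\succeq0$ be predictable, and suppose that $M_t=\sum_{s\le t}A_s$ has trace at most $T$.
Let $Y_t\succeq0$ have rank at most one and satisfy $\E_tY_t\preceq A_t$.
Fix $\mu\ge1/(768L)$. With high probability, for all $t$ and $k$,
\[
\ln\det\Big(I+\frac1\mu\sum_{s\le t}Y_s\Big)\le(2k+1)L+\frac{2\tau_k(M_t)}\mu .
\]
\end{lemma}

\begin{proof}
Let $P_t=I+M_t/\mu$ and $H_t=P_t+\sum_{s\le t}Y_s/\mu$.
Put $U_t=P_{t-1}^{-1/2}A_tP_{t-1}^{-1/2}/\mu$.
We pass from $H_{t-1}$ to $H_t$ by adding first $A_t/\mu$ and then the rank-one matrix $Y_t/\mu$.
Since $H_{t-1}\succeq P_{t-1}$,
\[
\E_t\frac{\det H_t}{\det H_{t-1}}\le\det(I+U_t)(1+\tr U_t)\le\det(I+U_t)^2=\Big(\frac{\det P_t}{\det P_{t-1}}\Big)^2 .
\]
So $\det H_t/(\det P_t)^2$ is a nonnegative supermartingale starting at $1$.
By Ville's inequality, it stays below $e^L$ with probability at least $1-e^{-L}$.
Finally, $I+\sum_{s\le t}Y_s/\mu\preceq H_t$ and
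\[
\ln\det P_t\le k\ln(1+T/\mu)+\tau_k(M_t)/\mu\le kL+\tau_k(M_t)/\mu .\qedhere
\]
\end{proof}

\end{document}
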